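# Optimal Rates for Tail Features with Tail Censored Data and a Multiplicative Shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a tail index can be estimated when observations above a threshold are censored. The variable of interest is the product of two independent factors. The first has an unknown distribution, restricted only by a Pareto upper tail with exponent $\alpha$ and relative remainder $O(y^{-\beta})$. The second is a shock, possibly constant, whose known distribution has finite moments of some orders $\gamma>\alpha+\beta$ and $-\eta<0$. First, when the log shock is infinitely divisible, we find the minimax rate up to constants for every sequence of thresholds. In the range covered by the likelihood theory of Wang and Xiao (2020), the shock does not affect the rate. Below that range, the rate is governed by a logarithmic integral of the characteristic function of the log shock. Second, for the same shocks, the tail index is identified under a fixed threshold if and only if the associated Lévy process has unbounded variation. A lognormal shock with log variance $\sigma^2$ then gives the rate $\exp\{-(2\beta\sigma/\pi)\sqrt{\log n}\}$. Third, under a fixed threshold, no shock with these moments permits a polynomial rate. The minimax error is at least $n^{-(\beta+o(1))/((\gamma+\eta)\log\log n)}$, and we construct shocks showing that the constant in this exponent is sharp.

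**Keywords:** tail index, extreme quantile, topcoding, minimax lower bound, infinite divisibility

## 1 Introduction

Public income data usually hide the observations that matter most for the study of inequality. Wang and Xiao (2020) show that a very small amount of such censoring can invalidate the standard estimators of the tail index, and they develop methods that account for it. This article asks how much further any method could go.

Let $Y$ have a Pareto-type tail with exponent $\alpha$ and relative remainder $O(y^{-\beta})$, and let values above $T$ be censored. The likelihood theory of Wang and Xiao requires $T$ to grow faster than $n^{1/(\alpha+2\beta)}$. Their fixed-$k$ theory requires a bounded number of censored observations. In both cases the censoring probability vanishes. Yet a statistical agency need not raise its topcode when it enlarges its survey. In their Current Population Survey sample, 672 of 115,424 earnings records are topcoded. It is therefore natural to study all thresholds, including a fixed one.

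If only the tail condition is imposed, the worst-case error cannot be of smaller order than $T^{-\beta}$. However, all four distributions in the simulations of Wang and Xiao have an additional structure. Each is a product $Y=WV$, where $W$ carries the Pareto tail and $V$ is an independent shock with a lighter tail. The shock is lognormal in the double Pareto-lognormal income model of Reed (2003), and it is a power of a gamma variable in the other three designs. Such a shock can represent transitory income, reporting error, or noise added before topcoding. It links the distribution of $Y$ above $T$ to its distribution below $T$. We measure the value of this link.

We obtain three results, all for shocks with suitable positive and negative moments.

1. If $\log V$ is infinitely divisible, the minimax rate is $(T_n^*)^{-\beta}$ for an explicit *effective threshold* $T_n^*$. When this rate tends to zero, we also obtain the rate for quantiles sufficiently far above $T_n^*$.
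2. For these shocks and a fixed $T$, the tail index is identified exactly when the Lévy process generated by $\log V$ has unbounded variation.
3. For a fixed $T$ and without infinite divisibility, no shock gives a polynomial rate. The best exponent of $n$ is of order $1/\log\log n$, and we find its constant.

For uncensored data, the optimal rate $n^{-\beta/(\alpha+2\beta)}$ is due to Hall and Welsh (1984). See also Drees (2001), Novak (2014), and Carpentier and Kim (2015). Bhattacharya, Kallitsis and Stoev (2019) show that this rate survives the removal of sufficiently few top observations. Beirlant, Fraga Alves and Gomes (2016) and Zou, Davis and Samorodnitsky (2020) study truncated and missing extremes, again in asymptotics where the lost fraction vanishes. Morozov (2022) and Qi (2026) treat noise as an obstacle to tail inference. In our problem it is a source of information, and smoother noise gives faster rates, which reverses the familiar ordering in deconvolution (Fan, 1991). We are not aware of earlier rates for tail features in the model studied here.

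Several of our tools are classical. Building a one-sided filter from its gain, and the logarithmic integral that limits this construction, go back to Paley and Wiener (1934) and to Kolmogorov–Krein prediction theory (see Dym and McKean, 1976). Dokuchaev (2010) uses spectral decay to predict deterministic signals, and Ibragimov (1977) studies when an infinitely divisible law is determined by a half-line. The closest quantitative result is that of Brown and Grabovsky (2024). They show that a completely monotone function known to precision $\varepsilon$ on $[0,T]$ is determined to precision $\varepsilon^{(2/\pi)\arcsin(T/y)+o(1)}$ at a fixed $y>T$. This corresponds to an exponential shock and a fixed target point. Our lower bounds combine convex duality with the three-lines theorem, in the spirit of Donoho and Liu (1991) and Polyanskiy and Wu (2019).

Section 2 states the model and the lower bound. Section 3 constructs an estimator that attains it and settles identification. Section 4 optimizes over shocks, Section 5 gives examples, and Section 6 concludes. The Appendix contains the calculations and proofs.

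## 2 The Lower Bound

Fix constants $0<\alpha_-<\alpha_+$, $\beta>0$, $B\ge3$, $\gamma>\alpha_++\beta$, and $\eta>0$. We use the following assumptions.

**Condition 1.** $Y_1,\dots,Y_n$ are independent copies of $Y=WV$, where $W$ and $V$ are positive and independent. We observe $\min(Y_i,T)$ and $\mathbf 1[Y_i>T]$ for a known threshold $T\geq1$, which may depend on $n$.

**Condition 2.** For some $\alpha\in[\alpha_-,\alpha_+]$ and $C\in[1/B,B]$,
$$|y^{\alpha}\,\mathbb P(W>y)-C|\le By^{-\beta}\quad\text{for all }y\ge1 .$$

**Condition 3.** The law of $V$ does not depend on $n$, and $M(s)=\mathbb E[V^s]$ is finite for $-\eta\le s\le\gamma$.

**Condition 4.** $Z=\log V$ is infinitely divisible, with Gaussian variance $\sigma^2\ge 0$ and Lévy measure $\nu$.

Let $\mathcal P$ be the set of laws of $W$ that satisfy Condition 2. This is a uniform version of the tail expansion used by Wang and Xiao. It does not restrict the shape of the distribution near zero or require a bounded density. Condition 3 ensures that $Y$ has a tail expansion with the same $\alpha$ and $\beta$. Condition 4 holds when $Z$ is the accumulated growth of a Lévy process, as under Gibrat's law, and it includes $V=1$. We state the results for $\alpha$. The tail index $\xi=1/\alpha$ has the same rates.

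Under Condition 4,
$$q(\omega)\equiv-\log|\mathbb E e^{i\omega Z}|=\frac{\sigma^2\omega^2}{2}+\int(1-\cos\omega y)\,\nu(dy).\tag{1}$$
We call any function of this form a *Lévy exponent*. For $A\ge0$, define
$$H(A)=\frac1\pi\int_{-\infty}^{\infty}\frac{\min\{q(\omega),A\}}{1+\omega^2}\,d\omega .\tag{2}$$
This function is nondecreasing and 1-Lipschitz, with $H(0)=0$. Next, let
$$\ell_n=\min\Big\{\log T,\frac{\log n}{\alpha+2\beta}\Big\},\qquad A_n=\tfrac12\log n-\Big(\frac\alpha2+\beta\Big)\ell_n .$$
When $A_n>0$, $e^{A_n}$ is the ratio of the Pareto approximation error at the threshold, $T^{-\beta}$, to the relative sampling error there, $(nT^{-\alpha})^{-1/2}$. The effective threshold and the rate are
$$T_n^*=\exp\{\ell_n+H(A_n)\},\qquad r_n(\alpha)=(T_n^*)^{-\beta}.\tag{3}$$
Let $Q$ denote the quantile function of $Y$.

**Proposition 1.** *Suppose Conditions 1, 3 and 4 hold, and fix $\alpha\in[\alpha_-,\alpha_+)$. There are constants $c,c',K>0$ with the following property. For all $n\geq1$ and $T\ge1$, the class $\mathcal P$ contains laws $P_0$ and $P_1$, with exponents $\alpha_0=\alpha$ and $\alpha_1=\alpha+c\,r_n(\alpha)$, whose censored samples are within total variation distance $1/2$. Hence every estimator, even one that uses the law of $V$, satisfies*
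$$\max_{j=0,1}P_j\big(|\hat\alpha-\alpha_j|\ge c\,r_n(\alpha)/2\big)\ge1/4 .$$
*Moreover, whenever $Q_0(1-p)\ge KT_n^*$,*
$$\log\frac{Q_0(1-p)}{Q_1(1-p)}\ge c'\,r_n(\alpha)\log\frac{Q_0(1-p)}{T_n^*},$$
*so the corresponding bound holds for estimators of $\log Q(1-p)$.*

The conditions for the maximum likelihood estimator of Wang and Xiao make the number $k$ of tail observations of order $nT^{-\alpha}$, and they require $k=o(n^{2\beta/(\alpha+2\beta)})$. They therefore imply $A_n=0$ for large $n$. In that range $r_n=n^{-\beta/(\alpha+2\beta)}$ whatever the shock, and their rate $k^{-1/2}$ approaches the optimum as $T$ approaches the edge of the range. For lower thresholds, $r_n=(Te^{H(A_n)})^{-\beta}$. The shock is thus worth at most as much as multiplying the topcode by $e^{H(A_n)}$.

## 3 An Estimator that Attains the Bound

Let $\hat S(x)=n^{-1}\sum_i\mathbf 1[\log Y_i>x]$, which is observed for $x\le\log T$. We pass $\hat S$ through a filter that looks only to the left. Given a bounded, even, measurable function $f$, define for $\operatorname{Re}s<\gamma$
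$$\Psi(s)=\frac{1}{(\gamma+1-s)^{2}}\exp\Big\{\frac1\pi\int\frac{(\gamma-s)f(v)}{(\gamma-s)^2+v^2}\,dv\Big\},\qquad \psi(x)=\frac1{2\pi}\int\Psi(i\omega)e^{i\omega x}d\omega .\tag{4}$$
The function $\psi$ is real and vanishes for $x>0$. For $0\le t\le\log T$, put
$$\hat R(t)=\int_{-\infty}^t\psi(x-t)\hat S(x)\,dx,\qquad \hat\alpha=\log\frac{\hat R(t-1)}{\hat R(t)},\qquad \hat Q(1-p)=e^{t}\Big(\frac{\hat R(t)}{p\,\Psi(\hat\alpha)}\Big)^{1/\hat\alpha}.\tag{5}$$
We project $\hat\alpha$ onto $[\alpha_-,\alpha_+]$. If $\hat R(t)$ or $\hat R(t-1)$ is not positive, we set $\hat\alpha=\alpha_-$ and $\hat Q=1$.

Informally, the filter amplifies frequency $\omega$ by $e^{f(\omega)}$. As a consequence, it advances slowly varying signals by about $\pi^{-1}\int f(\omega)(1+\omega^2)^{-1}d\omega$. The bias stays under control if the filter amplifies no more than the shock has damped, that is, if $f\le q$. The variance stays under control if $f\le A_n$. These two constraints produce (2).

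To implement this, let $m_j=\#\{i:Y_i>e^j\}$. Let $\hat t$ be the largest integer $j\in[0,\log T]$ with $m_j\ge e^{2\beta j}$, and let $\hat A=\frac12\log m_{\hat t}-\beta\hat t$. If there is no such integer, set both to zero. Choose a Lévy exponent $\underline q$ such that
$$\sup_{0\le a\le\gamma}\ \sup_\omega\ e^{\underline q(\omega)}|M(a+i\omega)|<\infty ,\tag{6}$$
and use (5) with $t=\hat t$ and $f=\min(\underline q,\hat A)$. Under Condition 4 we take the *canonical* choice, which replaces $\nu(dy)$ in (1) by $\min(1,e^{\gamma y})\nu(dy)$.

**Proposition 2.** *Suppose Conditions 1–4 hold and $\underline q$ is canonical. Then*
$$\lim_{K\to\infty}\ \limsup_{n\to\infty}\ \sup_{T\ge1}\ \sup_{P\in\mathcal P}P\big(|\hat\alpha-\alpha|>Kr_n(\alpha)\big)=0 .$$
*Along any sequence of thresholds and laws in $\mathcal P$ with $r_n\to0$,*
$$\sup_{p:\,Q(1-p)\ge T_n^*}\frac{|\log\hat Q(1-p)-\log Q(1-p)|}{1+\log\{Q(1-p)/T_n^*\}}=O_p(r_n).$$
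*If Condition 4 is dropped and $\underline q$ is any Lévy exponent satisfying (6), both statements hold with $\underline q$ in place of $q$ in (2).*

Propositions 1 and 2 match up to constant factors. The last statement shows that the estimator needs only a bound on the smoothness of the shock. When $T$ is fixed, it also does not need the correct $\beta$, provided $\gamma>\alpha_++\beta$. Any other positive value in the tuning rule changes $\hat A$ by a bounded amount.

The next result describes when a fixed topcode destroys identification.

**Proposition 3.** *Suppose Conditions 1, 3 and 4 hold and $T$ is fixed.*

*(i) If $\sigma>0$ or $\int_{|y|\le1}|y|\,\nu(dy)=\infty$, then the canonical estimator is consistent whenever $\mathbb P(W>y)$ is regularly varying with index $-\alpha$, where $\alpha\in[\alpha_-,\alpha_+]$.*

*(ii) Otherwise, for each $\alpha\in[\alpha_-,\alpha_+)$, there are two laws in $\mathcal P$ that generate exactly the same distribution of the censored data. Their exponents are $\alpha$ and $\alpha+cT^{-\beta}$, where $c>0$ does not depend on $T$.*

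The condition in (i) says that the Lévy process generated by $Z$ has paths of unbounded variation (Sato, 1999, Theorem 21.9). It is not enough for the shock to move arbitrarily large values of $W$ below the threshold. A shock that is uniform on $(0,1)$ does so, but it falls under (ii).

## 4 The Best Shock under a Fixed Threshold

Every Lévy exponent is $O(1+\omega^2)$, so $H(A)=O(1+\sqrt A)$ under Condition 4. Other shocks can be much smoother. An agency that adds noise before topcoding could also choose the noise distribution. Could a good choice restore a polynomial rate? The answer is negative, and the limit can be located precisely. Define
$$\lambda_n=\frac{\beta}{\gamma+\eta}\cdot\frac{\log n}{\log\log n}.$$

**Proposition 4.** *Suppose Condition 1 holds with a fixed $T$, and let $0<\varepsilon<1$.*

*(i) Let $V$ be any shock satisfying Condition 3, and let $\alpha\in[\alpha_-,\alpha_+)$. For all large $n$, there are laws in $\mathcal P$ with exponents $\alpha$ and $\alpha_1\ge\alpha+e^{-(1+\varepsilon)\lambda_n}$ whose censored samples are within total variation distance $1/2$.*

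*(ii) There are a shock satisfying Condition 3 and an estimator of the form (5) such that $|\hat\alpha-\alpha|=O_p(e^{-(1-\varepsilon)\lambda_n})$ uniformly over $\mathcal P$.*

The shock in (ii) is explicit. For $\vartheta<1$ close to one, its logarithm has a density proportional to
$$e^{-(\gamma-\eta)z/2}\,\Theta(z)^2,\qquad \Theta(z)=\int \exp\Big\{i\omega z-\cosh\frac{2\vartheta\pi\omega}{\gamma+\eta}\Big\}d\omega .\tag{7}$$
The iterated logarithm appears because $M$ is bounded and analytic on a strip of width $\gamma+\eta$. Such a function can decay at most double exponentially, and (7) comes arbitrarily close to the fastest possible decay.

## 5 Examples

Let $\Gamma_a$ denote a gamma variable with shape $a$. Appendix A.1 shows that
$$H(A)=\begin{cases}\dfrac{2\sigma}{\pi}\sqrt{2A}+O(1)&\text{if }\log V\sim\mathcal N(0,\sigma^2),\\[2mm] \tau\log(1+A)+O(1)&\text{if }V=\Gamma_a^{\tau},\ \tau>0.\end{cases}\tag{8}$$
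For a lognormal shock and $T\le n^{1/(\alpha+2\beta)}$, the minimax rate is therefore
$$T^{-\beta}\exp\Big\{-\frac{2\beta\sigma}{\pi}\sqrt{\log(nT^{-\alpha-2\beta})}\Big\}.$$

Table 1 factorizes the four simulation designs of Wang and Xiao.

**Table 1: Minimax Rates under a Fixed Threshold**

| Design | $W$ | $V$ | $\beta$ | Rate |
|---|---|---|---|---|
| Generalized Pareto | $2/\Gamma_2$ | $\Gamma_1$ | 1 | $1/\log n$ |
| Absolute Student-t(2) | $(2/\Gamma_1)^{1/2}$ | $\Gamma_{1/2}^{1/2}$ | 2 | $1/\log n$ |
| F(4,4) | $1/\Gamma_2$ | $\Gamma_2$ | 1 | $1/\log n$ |
| Double Pareto-lognormal | double Pareto | lognormal, $\sigma=1/2$ | any | $\exp\{-(\beta/\pi)\sqrt{\log n}\}$ |

Note: In each row $W$ and $V$ are independent and $\alpha=2$. The rate refers to the model in which $V$ is as listed and the law of $W$ ranges over $\mathcal P$. It does not refer to the parametric family in the first column.

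All four shocks satisfy (6) with the Cauchy exponent $\underline q(\omega)=|\omega|/2$. One estimator is therefore consistent under a fixed threshold in all four models, without being told which shock is present. Its error is $O_p((\log n)^{-\beta/\pi})$.

## 6 Concluding Remarks

Under Conditions 1–4, a multiplicative shock acts like a higher topcode, and (2) gives the size of the increase. The increase can restore consistency when a fixed fraction of the sample is censored. Under Condition 3, it can never restore a polynomial rate.

The results have several limits. They concern rates, and we make no claim about finite sample performance or confidence intervals. The lower bounds use the freedom of $W$ near zero and a negative moment of $V$. They do not cover models in which $W$ is known to be bounded away from zero. For an individual shock that violates Condition 4, we give bounds but not the exact rate.

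## Appendix

### A.1 Computational Details

For the lognormal shock, replacing $1+\omega^2$ by $\omega^2$ in (2) changes $H$ by at most $\sigma^2/2$. With $h=\sqrt{2A}/\sigma$, the resulting expression is $(\sigma^2h+2A/h)/\pi=2\sigma\sqrt{2A}/\pi$.

The logarithm of a gamma variable is infinitely divisible (Shanbhag and Sreehari, 1977). For $V=\Gamma_a^\tau$ we have $M(s)=\Gamma(a+\tau s)/\Gamma(a)$, so Condition 3 holds for $\eta<a/\tau$. Stirling's formula gives $-\log|M(s)|=\pi\tau|\omega|/2+O(\log(2+|\omega|))$, where $\omega=\operatorname{Im}s$, uniformly for $0\le\operatorname{Re}s\le\gamma$. The remainder contributes $O(1)$ to (2), and the leading term contributes $\tau\log(1+A)+O(1)$. The same expansion verifies (6) for $\underline q=|\omega|/2$ when $\tau\ge1/2$. The same integral gives $\pi^{-1}\log(1+A)+O(1)$ for this $\underline q$.

The values of $\beta$ in Table 1 follow from $\mathbb P(\Gamma_a<x)=x^a(1+O(x))/\Gamma(a+1)$. The double Pareto law is exactly Pareto above one.

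### A.2 Proof

Write $U=\log W$ and $X=\log Y=U+Z$, with survival functions $S_U$ and $S$. Constants implicit in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on the fixed parameters, the law of $V$, and $\underline q$. In the lower bounds they may also depend on $\alpha$ and on an auxiliary number $\zeta$. They never depend on $n$, $T$ or $A$.

Condition 2 extends trivially to $y<1$, so for all real $u$ and $x$,
$$|S_U(u)-Ce^{-\alpha u}|\le Be^{-(\alpha+\beta)u},\qquad S(x)=CM(\alpha)e^{-\alpha x}+O(e^{-(\alpha+\beta)x}).\tag{9}$$
It follows that $S(x)\lesssim e^{-\alpha x}$ on $\mathbb R$ and, by monotonicity, that $S(x)\asymp e^{-\alpha x}$ for $x\ge0$.

We use three standard facts. In the first two, $F$ is bounded and continuous on a closed vertical strip or half-plane, and analytic inside.

- **Three-lines theorem.** The function $a\mapsto\log\sup_\omega|F(a+i\omega)|$ is convex.
- **Jensen's inequality.** At an interior point, $\log|F|$ is at most the integral of its boundary values against harmonic measure (Garnett, 2007, Chapter II). For a half-plane and a point at distance $x$ from the boundary, this integral is given by the Poisson operator
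$$\Pi_xf(\omega)=\frac1\pi\int\frac{x\,f(\omega+v)}{x^2+v^2}\,dv .$$
- **Lévy–Khintchine formula** (Sato, 1999, Theorem 25.17). Under Conditions 3 and 4, for $a\in[-\eta,\gamma]$ we have $\int_{|y|>1}e^{ay}\nu(dy)<\infty$ and
$$-\log|M(a+i\omega)|=-\log M(a)+\frac{\sigma^2\omega^2}2+\int(1-\cos\omega y)e^{ay}\nu(dy).\tag{10}$$

We first establish three lemmas for the lower bounds. Write $H_q$ for (2) when the Lévy exponent needs to be shown.

**Lemma 1.** *Let $q$ be a Lévy exponent and $f=\min(q,A)$.*

*(i) $\Pi_xf(\omega)\le f(\omega)+\Pi_xf(0)$ for all $x>0$ and all $\omega$.*

*(ii) $\Pi_xf(0)=xH_q(A)+O(1)$ uniformly in $A\ge0$ and $0<x\le\gamma+\eta$.*

*(iii) If $q'$ is obtained by replacing $\nu(dy)$ with $w(y)\nu(dy)$, then $|H_{q'}-H_q|\le\int\min(1,|y|)\,|w(y)-1|\,\nu(dy)$.*

*(iv) $H_q(\infty)<\infty$ if and only if $\sigma=0$ and $\int_{|y|\le1}|y|\,\nu(dy)<\infty$.*

**Proof of Lemma 1.** Since $1-\cos a\cos b\le(1-\cos a)+(1-\cos b)$,
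$$q(\omega+v)+q(\omega-v)\le2q(\omega)+2q(v).$$
The same inequality holds for $f$, because its right side is at least $2A$ if either term there is truncated. Integrating against the even Poisson kernel gives (i).

For (ii), note that $H_q(A)=\Pi_1f(0)$. The region $|v|\le1$ contributes $O(1)$ to both $\Pi_xf(0)$ and $x\Pi_1f(0)$. For $|v|>1$, the two kernels differ by $O(v^{-4})$, while $f(v)=O(v^2)$.

Parts (iii) and (iv) follow from $\pi^{-1}\int(1-\cos\omega y)(1+\omega^2)^{-1}d\omega=1-e^{-|y|}$. ∎

The next lemma is the main step. It shows that a change of exponent located at a distance $H$ beyond the threshold can be hidden from the observed region.

Fix $\alpha\in[\alpha_-,\alpha_+)$ and $\zeta\in(0,\eta)$. We call nonnegative numbers $(A,H,\kappa)$ *admissible* if there is an entire function $G$ with the following two properties.

(a) $|G|\le1$ on $-\eta\le\operatorname{Re}s\le\gamma$, and $|G|\ge e^{-\kappa}$ on the disk $|s-\alpha|\le\min(\alpha,\beta)$.

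(b) With $f(v)=\min\{A,-\log|(MG)(-\zeta+iv)|\}$,
$$\Pi_{\eta-\zeta}f(\omega)+\log|(MG)(-\eta+i\omega)|\le(\eta-\zeta)H\quad\text{for all }\omega .$$

For $0<\delta\le\frac12\min(\alpha,\beta,\alpha_+-\alpha)$ with $\delta H\le1$, set $b=\alpha+\delta+\beta$ and
$$\phi(u)=\min(e^{\zeta u},e^{-bu}),\qquad \chi(u)=\min\{1,\max(u,0)\},\qquad d(u)=\chi(u)e^{-\alpha u}\big(1-e^{-\delta(u-H)}\big).$$

**Lemma 2.** *Suppose Condition 3 holds and $(A,H,\kappa)$ is admissible. There is a continuous, compactly supported function $g$ such that*
$$|g|\le\theta\phi\quad\text{and}\quad|\mathbb E[(d-g)(x-Z)]|\le2\theta e^{-A}e^{\zeta x}\ \text{ for }x\le0 .\tag{11}$$
*Here $\theta=K_0\,\delta e^{\beta H+\kappa}$, and $K_0$ does not depend on $A,H,\kappa,\delta$ or $G$.*

**Proof of Lemma 2.** Let $\varpi$ be a real Radon measure on $(-\infty,0]$ with $\|\varpi\|\equiv\int e^{\zeta x}|\varpi|(dx)<\infty$. Define $\mu$ by $\int g\,d\mu=\int\mathbb E[g(x-Z)]\,\varpi(dx)$ for test functions $g$. Then $\int e^{-au}|\mu|(du)\le\|\varpi\|M(a)$ for $a\in[-\eta,-\zeta]$. We claim that
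$$\Big|\int d(u)\,\mu(du)\Big|\le\theta\max\Big\{e^{-A}\|\varpi\|,\int\phi\,d|\mu|\Big\}.\tag{12}$$
By homogeneity, assume that the maximum equals one. Put
$$F(s)=\int e^{-sx}\varpi(dx),\quad \mu_+(s)=\int\chi(u)e^{-su}\mu(du),\quad \mu_-(s)=\int(1-\chi(u))e^{-su}\mu(du).$$
The function $F$ is bounded by $e^A$ on $\operatorname{Re}s\le-\zeta$, and $\mu_+$ is bounded on $\operatorname{Re}s\ge-\eta$. Both are continuous on these half-planes and analytic inside. On the strip $-\eta\le\operatorname{Re}s\le-\zeta$, we have $(1-\chi(u))|e^{-su}|\lesssim\phi(u)$, and hence
$$FM=\mu_++\mu_-,\qquad|\mu_-|\lesssim1 .\tag{13}$$

Let $\Lambda(a)=\max\{1,\sup_\omega|(\mu_+G)(a+i\omega)|\}$. Its logarithm is convex on $[-\eta,b]$. Also $\Lambda(b)=1$, because $\chi(u)e^{-bu}\le\phi(u)$.

On the line $\operatorname{Re}s=-\zeta$, we have $|F|\le e^A$ and, by (13), $|FMG|\lesssim\Lambda(-\zeta)$. Thus
$$\log|F(-\zeta+iv)|\le\log\Lambda(-\zeta)+f(v)+O(1).$$
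Jensen's inequality and (b) give $|FMG|\lesssim\Lambda(-\zeta)e^{(\eta-\zeta)H}$ on the line $\operatorname{Re}s=-\eta$. Using (13) again,
$$\Lambda(-\eta)\lesssim\Lambda(-\zeta)e^{(\eta-\zeta)H}.$$
So the chord of $\log\Lambda$ over $[-\eta,-\zeta]$ has slope at least $-H-O(1)$. By convexity, the same is true of every chord further to the right. Since $\Lambda(b)=1$,
$$\Lambda(a)\lesssim e^{(b-a)H}\quad\text{for }-\zeta\le a\le b .$$

By (a), the function $J(s)=e^{sH}\mu_+(s)$ is therefore $O(e^{bH+\kappa})$ on the disk around $\alpha$. Cauchy's estimate yields
$$\Big|\int d(u)\,\mu(du)\Big|=e^{-\alpha H}|J(\alpha)-J(\alpha+\delta)|\lesssim\delta e^{(\beta+\delta)H+\kappa}.$$
Because $\delta H\le1$, this proves (12).

Now consider the Banach space of continuous functions on $(-\infty,0]$ that are $o(e^{\zeta x})$ at $-\infty$, with the supremum norm weighted by $e^{-\zeta x}$. Its dual consists of the measures $\varpi$ above. Since $M(-\eta)<\infty$, this space contains $\mathbb E[d(\cdot-Z)]$ and the convex set
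$$\{\mathbb E[g(\cdot-Z)]:g\in C_c(\mathbb R),\ |g|\le\theta\phi\}.$$
If no $g$ satisfied (11), the Hahn–Banach theorem would give a $\varpi$ with $\|\varpi\|=1$ and
$$\int d(u)\,\mu(du)\ge2\theta e^{-A}+\theta\int\phi\,d|\mu| .$$
This contradicts (12). ∎

**Lemma 3.** *Suppose Conditions 1 and 3 hold and $(A,H,\kappa)$ is admissible. Let $t=\log T$, and assume $ne^{-(\alpha+2\beta)t}\le e^{2A}$. For every sufficiently small constant $c>0$ and*
$$\delta=c\,e^{-\beta(t+H)-\kappa},$$
*the class $\mathcal P$ contains laws with exponents $\alpha$ and $\alpha+\delta$ whose censored samples are within total variation distance $1/2$.*

**Proof of Lemma 3.** In this proof the implicit constants do not depend on $c$. We have $\delta(1+t+H)\lesssim c$, so Lemma 2 applies, with $\theta\lesssim ce^{-\beta t}$. Let $\Delta=d-g$. Define two candidate densities for $U$ by
$$\rho_0(u)=\tfrac\alpha2e^{-\alpha u}\mathbf 1[u\ge0]+\tfrac\zeta2e^{\zeta u}\mathbf 1[u<0],$$
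$$\rho_1(u)=\rho_0(u)+\frac{\alpha e^{-\alpha t}}{2(e^\alpha-1)}\{\Delta(u-t)-\Delta(u-t-1)\}.\tag{14}$$
Both integrate to one, and $\rho_0$ satisfies Condition 2 with $C=1/2$.

*Membership in $\mathcal P$.* Let
$$\rho_*(u)=\frac\alpha2\cdot\frac{e^{\alpha+\delta}-1}{e^\alpha-1}\,e^{-\alpha u-\delta(u-t-H)} .$$
The contribution of $g$ to (14) is $O(ce^{-(\alpha+\beta)t}\phi(u-t))$. This is $O(c\phi(u))$, because $\delta t\lesssim1$ and $e^{-bt}\phi(u-t)\le\phi(u)$.

The contribution of $d$ vanishes for $u\le t$ and equals $\rho_*-\rho_0$ for $u\ge t+2$. In between, it is $O(e^{-\alpha t}\delta(1+H))=O(ce^{-bu})$. For $0\le u\le t+2$, we also have
$$|\rho_*(u)-\rho_0(u)|\lesssim e^{-\alpha u}\delta(3+t+H-u)\lesssim ce^{-(\alpha+\beta)u}\lesssim ce^{-bu}.$$

Hence $\rho_1=\rho_0(1+O(c))$ for $u<0$, and $\rho_1=\rho_*+O(ce^{-bu})$ for $u\ge0$. Since $\rho_*(u)\ge\frac\alpha2e^{-bu}$ for $u\geq 0$, the function $\rho_1$ is positive for small $c$. Its survival function for $u\ge0$ is $C_1e^{-(\alpha+\delta)u}+O(ce^{-bu})$, where
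$$C_1=\tfrac12e^{\delta(t+H)}(1+O(\delta))=\tfrac12+O(c).\tag{15}$$
Thus $\rho_1$ satisfies Condition 2 with exponent $\alpha+\delta$.

*Distance between the samples.* The density of $X$ is $\bar\rho_j(x)=\mathbb E[\rho_j(x-Z)]$. For $x\le t$, (11) gives
$$|\bar\rho_1(x)-\bar\rho_0(x)|\lesssim ce^{-(\alpha+\beta)t-A}e^{\zeta(x-t)}.$$
Restricting $Z$ to a bounded set of positive probability gives $\bar\rho_0(x)\gtrsim\rho_0(x)\gtrsim e^{-\alpha t}e^{\zeta(x-t)}$ for $x\le t$. By integration, the two censoring probabilities differ by $O(ce^{-(\alpha+\beta)t-A})$, and the first is of order $e^{-\alpha t}$.

The chi-square divergence for one censored observation is therefore $O(c^2e^{-(\alpha+2\beta)t-2A})=O(c^2/n)$. For the whole sample it is at most $e^{O(c^2)}-1$, which proves the claim for small $c$. ∎

**Proof of Proposition 1.** Take $\zeta=\eta/2$ and
$$G(s)=\exp\Big\{\int_{(0,1]}\big[e^{(2\gamma-s)y}-e^{sy}-2(\gamma-s)y\big]\nu(dy)-K_1\Big\}.$$
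The integrand is $O(y^2)$ locally uniformly in $s$, so $G$ is entire and has no zeros. Choose $K_1$ so that $G\le1$ on $[-\eta,\gamma]$. For $a\le\gamma$,
$$\log|G(a+i\omega)|=\log G(a)-\int_{(0,1]}(1-\cos\omega y)\big(e^{(2\gamma-a)y}-e^{ay}\big)\nu(dy)\le\log G(a).$$
Hence (a) holds with a constant $\kappa$.

Combining this with (10) gives $-\log|(MG)(a+i\omega)|=q_a(\omega)+O(1)$ on the strip. Here $q_a$ is the Lévy exponent with Gaussian variance $\sigma^2$ and measure $w_a(y)\nu(dy)$, where
$$w_a(y)=e^{ay}\mathbf 1[-1\le y<0]+e^{(2\gamma-a)y}\mathbf 1[0<y\le1].$$
The purpose of $G$ is to make $w_a$ nonincreasing in $a$, so that $q_{-\zeta}\le q_{-\eta}$. By Lemma 1(i)–(iii), the left side of (b) is at most
$$q_{-\zeta}(\omega)+(\eta-\zeta)H(A)-q_{-\eta}(\omega)+O(1).$$
Consequently, for some constant $K_2$,
$$(A,\ H(A)+K_2,\ \kappa)\ \text{ is admissible for every }A\ge0 .\tag{16}$$
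If $A_n>0$, Lemma 3 with $A=A_n$ gives the required pair.

If $A_n=0$, use (14) with $t=\ell_n$, $H=0$, $g=0$ and $\delta=ce^{-\beta t}$. Membership in $\mathcal P$ follows as before. Now $\rho_1=\rho_0$ for $u\le t$, and $|\rho_1/\rho_0-1|\lesssim\delta(1+u-t)$ for $u>t$. The chi-square divergence between the two laws of $U$ is $O(\delta^2e^{-\alpha t})=O(c^2/n)$. Applying the shock and censoring cannot increase it.

In both cases, the bound for estimators follows because the two error probabilities of any test sum to at least $1/2$. Also $r_n(\alpha_1)\asymp r_n(\alpha)$, since replacing $\alpha$ by $\alpha+\delta$ changes $\ell_n$ and $A_n$ by $O(\delta\ell_n)=O(1)$.

For the quantiles, let $t^*=t+H=\log T_n^*+O(1)$ and $x_j=\log Q_j(1-p)$. Under both laws, $S(t^*)\asymp e^{-\alpha t^*}$. So $x_1\ge t^*$ once $x_0-t^*$ exceeds a large constant. Equating the two survival probabilities and using (9) and (15),
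$$(\alpha+\delta)(x_0-x_1)=\delta(x_0-t^*)+O(e^{-\beta t^*}).$$
Since $\delta\asymp e^{-\beta t^*}\asymp r_n$, the claim follows for large $K$. ∎

The upper bounds rest on one deterministic inequality. Define
$$E_n(t)=\int_{-\infty}^te^{\gamma(x-t)}|\hat S(x)-S(x)|\,dx,$$
where $\hat S$ is computed from the uncensored sample if $t>\log T$. Since $\mathbb E|\hat S-S|\le(S/n)^{1/2}$, Condition 2 implies
$$\mathbb E[E_n(t)]\lesssim n^{-1/2}e^{-\alpha t/2}.\tag{17}$$

**Lemma 4.** *Suppose Conditions 1 and 3 hold. Let $f\le A$ be bounded, even and measurable. Let $H,\kappa\ge0$ satisfy, for all $\omega$ and $0<x\le\gamma$,*
$$\Pi_xf(\omega)+\log|M(\gamma-x+i\omega)|\le xH+\kappa,\qquad \Pi_xf(0)\ge xH-\kappa .\tag{18}$$
*Put $k(v)=e^{-\gamma H}\mathbb E[\psi(H+v+Z)]$ and $\tilde k(a)=\int k(v)e^{-av}dv$. Then, for $0<a<\gamma$ and all $t$,*
$$|k(v)|\le e^\kappa\min(1,e^{\gamma v}),\qquad \tilde k(a)=e^{(a-\gamma)H}\Psi(a)M(a)\gtrsim e^{-\kappa},\tag{19}$$
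$$\Big|\hat R(t)-e^{\gamma H}\int k(v)S_U(t+H+v)\,dv\Big|\le e^AE_n(t).\tag{20}$$
*If Condition 2 also holds, then both $|\hat\alpha-\alpha|$ and $|\hat R(t)/\{CM(\alpha)\Psi(\alpha)e^{-\alpha t}\}-1|$ are at most a constant times*
$$e^{2\kappa-\beta(t+H)}\big\{1+e^{A+(\alpha+\beta)t}E_n(t)\big\}.\tag{21}$$

**Proof of Lemma 4.** Because $f$ is even,
$$|\Psi(\gamma-x+i\omega)|=\frac{\exp\{\Pi_xf(\omega)\}}{(1+x)^2+\omega^2}.$$
We may therefore move the line of integration in (4) to $\operatorname{Re}s=a$ for any $a<\gamma$, which gives $|\psi(x)|\le e^{A+ax}$. Letting $a\to-\infty$ shows that $\psi(x)=0$ for $x>0$. Letting $a\to\gamma$ shows that $|\psi(x)|\le e^{A+\gamma x}$. By Fourier inversion, $\int\psi(x)e^{-sx}dx=\Psi(s)$.

For $0\le a<\gamma$, Fubini's theorem gives
$$\mathbb E[\psi(u+Z)]=\frac1{2\pi}\int(\Psi M)(a+i\omega)\,e^{(a+i\omega)u}d\omega .$$
The first part of (18) then yields $|k(v)|\le e^{\kappa+av}$. Taking $a=0$ and $a\to\gamma$ proves the bound on $k$. The formula for $\tilde k$ follows from Fubini's theorem, and its lower bound from the second part of (18).

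Next, $S(x)=\mathbb E[S_U(x-Z)]$ implies
$$\int\psi(x-t)S(x)\,dx=e^{\gamma H}\int k(v)S_U(t+H+v)\,dv .$$
Together with the bound on $\psi$, this proves (20).

Under Condition 2, (9) and (19) show that the last expression equals
$$Ce^{\gamma H-\alpha(t+H)}\tilde k(\alpha)+O\big(e^{\kappa+\gamma H-(\alpha+\beta)(t+H)}\big).$$
The first term is $CM(\alpha)\Psi(\alpha)e^{-\alpha t}$. Dividing by it and using $\gamma-\alpha\ge\beta$ bounds the relative error of $\hat R(t)$ by a multiple of (21). The same holds for $\hat R(t-1)$, since $E_n(t-1)\le e^\gamma E_n(t)$. If both relative errors are below $1/2$, taking logarithms bounds $|\hat\alpha-\alpha|$. Otherwise (21) is bounded away from zero, and the projection onto $[\alpha_-,\alpha_+]$ gives the bound. ∎

**Proof of Proposition 2.** The canonical $\underline q$ satisfies (6) by (10), and $H_{\underline q}=H_q+O(1)$ by Lemma 1(iii). It thus suffices to prove the last statement of the proposition. By (6) and Lemma 1(i)–(ii), the function $f=\min(\underline q,A)$ satisfies (18) with $H=H_{\underline q}(A)$ and a constant $\kappa$, simultaneously for all $A$. Lemma 4 therefore applies to the random pair $(\hat t,\hat A)$.

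Fix a large constant $K_3$. For integers $j\ge0$ with $|j-\ell_n|\le K_3+1$, the mean of $m_j$ is of order $ne^{-\alpha j}$ and diverges uniformly. By Chebyshev's inequality, all these $m_j$ lie within a factor two of their means with probability tending to one, uniformly in $T$ and $P$.

The sequence $m_je^{-2\beta j}$ is nonincreasing. On this event, it is of order $ne^{-(\alpha+2\beta)j}$ for these $j$, with constants free of $K_3$. For large $K_3$ we conclude that
$$|\hat t-\ell_n|\le K_3+1,\qquad \hat A=A_n+O(1),\qquad t^*\equiv\hat t+H_{\underline q}(\hat A)=\log T_n^*+O(1).$$
Moreover $E_n(\hat t)\lesssim E_n(\ell_n+K_3+1)$. By (17) and the definition of $A_n$, the term in braces in (21) is uniformly $O_p(1)$. This proves the bound for $\hat\alpha$.

For the quantiles, write $H=H_{\underline q}(\hat A)$, $p^*=CM(\alpha)e^{-\alpha t^*}$ and $\hat p^*=\hat R(\hat t)/\{\Psi(\hat\alpha)e^{\hat\alpha H}\}$. By (19), the function $\Psi(a)e^{aH}=e^{\gamma H}\tilde k(a)/M(a)$ has a uniformly bounded logarithmic derivative on $[\alpha_-,\alpha_+]$. Lemma 4 then gives $\hat p^*/p^*=1+O_p(r_n)$. From (5) and (9), for $Q(1-p)\ge T_n^*$,
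$$\log\hat Q(1-p)=t^*+\frac{\log(\hat p^*/p)}{\hat\alpha},\qquad \log Q(1-p)=t^*+\frac{\log(p^*/p)}{\alpha}+O(r_n).$$
Subtracting the two expressions completes the proof. ∎

**Proof of Proposition 3.** (i) With probability tending to one, $\hat t=\lfloor\log T\rfloor$ and $\hat A-\frac12\log n$ is bounded. By Lemma 1(iii)–(iv), $H=H_{\underline q}(\hat A)$ diverges.

Regular variation gives $S_U(H+v)/S_U(H)\to e^{-\alpha v}$ as $H\to\infty$. By Potter's bounds and $S_U\le1$, this ratio is at most a constant times $\max(e^{-(\alpha+\beta)v},e^{-\alpha v/2})$ for all $v$ and large $H$. Also, $e^{\gamma H}S_U(H)\to\infty$ and $e^{\hat A}E_n(\hat t)=O_p(1)$. By (19), (20) and dominated convergence,
$$\frac{\hat R(t)}{e^{\gamma H}S_U(H)}=e^{-\alpha t}\tilde k(\alpha)+o_p(1),\qquad t\in\{\hat t-1,\hat t\}.$$
Since $\tilde k(\alpha)\gtrsim1$, the estimator is consistent.

(ii) Here $H(\infty)<\infty$. By (16), the triple $(A,H(\infty)+K_2,\kappa)$ is admissible for every $A$. Take $\delta$ as in Lemma 3, so that $\delta$, $d$ and $\theta$ do not depend on $A$. Lemma 2 supplies functions $g_A$ with $|g_A|\le\theta\phi$. Along some sequence $A\to\infty$, they converge weak-$*$ in $L^\infty$ to a function $g$ with $|g|\le\theta\phi$.

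Convolution with the law of $Z$ is weak-$*$ continuous. Hence (11) gives $\mathbb E[(d-g)(x-Z)]=0$ for almost every $x\le0$. With this $g$, (14) defines a member of $\mathcal P$ by the argument of Lemma 3, and $\bar\rho_1=\bar\rho_0$ almost everywhere on $(-\infty,\log T]$. The censoring probabilities then agree as well. ∎

**Proof of Proposition 4.** Let $A=\frac12\log n$ and fix $\vartheta\in(0,1)$. Constants may now also depend on $\vartheta$ and on the integer $N$ below.

(i) Fix $\zeta\in(0,\eta)$ and an integer $N\ge1$, and set $h=\vartheta(\gamma+\zeta)(\log A)/\pi$. Apply Jensen's inequality to $M$ on the strip $-\zeta\le\operatorname{Re}s\le\gamma$ at the point $0$, where $M=1$. Harmonic measure on the left edge has density of order $e^{-\pi|\omega|/(\gamma+\zeta)}$. With $\log^-x=\max(0,-\log x)$, it follows that
$$\int_{-h}^h\log^-|M(-\zeta+i\omega)|\,d\omega\lesssim e^{\pi h/(\gamma+\zeta)}=A^\vartheta .\tag{22}$$

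Define
$$G(s)=\exp\Big\{-\frac{(-1)^NA\,(\gamma-s)^{2N+1}}{(2N+1)(\gamma+\zeta)h^{2N}}-\frac{K_4A}{h^2}\Big\}.$$
Write $z=\omega/h$. For $0\le x\le\gamma+\eta$, the binomial theorem gives
$$-\log|G(\gamma-x+i\omega)|=\frac{K_4A}{h^2}+\frac{xA}{\gamma+\zeta}\Big\{z^{2N}+O\Big(\frac{1+z^{2N}}{h^2}\Big)\Big\}.$$
For a large constant $K_4$ and large $n$, property (a) thus holds with $\kappa=O(A/h^2)$.

Let $\Phi(z)=\min(1,z^{2N})$ and $c_1=(\eta-\zeta)/\{2(\gamma+\zeta)\}$. For large $n$, the two ingredients of (b) satisfy
$$f(\omega)\le A\Phi(z)+\mathbf 1[|\omega|\le h]\log^-|M(-\zeta+i\omega)|+O(A/h^2),$$
$$\log|(MG)(-\eta+i\omega)|\le-(1+c_1)A\Phi(z)+O(A/h^2).$$

For any bounded $\Phi$, a change of variables gives
$$\Pi_x[\Phi(\cdot/h)](\omega)=\Phi(z)+\frac{x}{2\pi h}\int\frac{\Phi(z+v)+\Phi(z-v)-2\Phi(z)}{(x/h)^2+v^2}\,dv .\tag{23}$$
The kinks of our $\Phi$ are concave, so the numerator is at most a constant times $\min(v^2,1)$, uniformly in $z$. Therefore
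$$I(z)=\frac1{2\pi}\int\frac{\max\{0,\Phi(z+v)+\Phi(z-v)-2\Phi(z)\}}{v^2}\,dv$$
is bounded and continuous, with $I(0)=\frac2\pi\cdot\frac{2N}{2N-1}$.

By (22) and (23), the left side of (b) is at most
$$A\Big\{\frac{\eta-\zeta}{h}I(z)-c_1\Phi(z)\Big\}+O\Big(A^\vartheta+\frac A{h^2}\Big).$$
The term in braces is negative unless $\Phi(z)=O(1/h)$, which forces $z\to0$. Hence (b) holds with
$$H=(I(0)+o(1))\frac Ah=\Big(\frac{2N}{2N-1}+o(1)\Big)\frac{\log n}{\vartheta(\gamma+\zeta)\log\log n},$$
and $\kappa=o(H)$. Choose $N$ large, $\vartheta$ close to $1$, and $\zeta$ close to $\eta$. Lemma 3 then proves (i).

(ii) Let $Z$ have the density (7). This is legitimate because $\Theta$ is real and not identically zero, and integrability is shown next. Put $\iota=\vartheta\pi/(\gamma+\eta)$ and $c_2=\cos(\vartheta\pi/2)$. For $a\in[-\eta,\gamma]$, let $a'=a-(\gamma-\eta)/2$, so that $\cos(\iota a')\ge c_2$.

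Shifting the contour in (7) shows that the Fourier transform of $e^{a'z/2}\Theta(z)$ has modulus proportional to $\exp\{-\cos(\iota a')\cosh2\iota\omega\}$. This function is square integrable, so Condition 3 holds. By the convolution theorem,
$$|M(a+i\omega)|\lesssim\int e^{-c_2\{\cosh2\iota v+\cosh2\iota(\omega-v)\}}dv=\int e^{-2c_2\cosh(\iota\omega)\cosh(\iota(2v-\omega))}dv\lesssim e^{-c_2\cosh\iota\omega}.$$
The last step uses $2xy\ge x+y$ for $x,y\ge1$.

Set $h=(\log A)/(\vartheta^2\iota)$. For $|\omega|\ge\vartheta h$, we have $\cosh\iota\omega\ge A^{1/\vartheta}/2$, and so $\log|M(a+i\omega)|\le-A$ for large $n$. Use (5) with $t=0$ and $f(\omega)=A\Phi(\omega/h)$, where now
$$\Phi(z)=-(1-\vartheta)z^2\,\mathbf 1[|z|\le1]+\mathbf 1[|z|>1].$$

For $|z|\le\vartheta$, the numerator in (23) is $O(\min(v^2,1))$ in absolute value. Hence, uniformly in $|z|\le\vartheta$ and $0<x\le\gamma$,
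$$\Pi_xf(hz)=-(1-\vartheta)Az^2+\frac{xA}h\{\tilde I(z)+o(1)\}.$$
Here $\tilde I$ is defined like $I$ but without the positive part. It is bounded on $[-\vartheta,\vartheta]$ and continuous at zero, with $\tilde I(0)=2\vartheta/\pi$.

Let $H=2\vartheta A/(\pi h)$. We check (18) in three ranges.

- For $|z|\le h^{-1/3}$, the last display is at most $xH+o(H)$, with equality at $z=0$.
- For $h^{-1/3}<|z|\le\vartheta$, it is negative when $n$ is large.
- For $|z|>\vartheta$, we have $\Pi_xf+\log|M|\le A-A=0$.

Since $M$ is bounded on the strip, (18) holds with $\kappa=o(H)$. Lemma 4 and (17) give $|\hat\alpha-\alpha|=O_p(e^{-(\beta+o(1))H})$ uniformly over $\mathcal P$. Finally, $\beta H=(\vartheta^4+o(1))\lambda_n$, so it suffices to take $\vartheta^4>1-\varepsilon$. ∎
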